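# The Throughput Loss Exponent of Long Half-Duplex Relay Lines with Finite Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The throughput-optimal control of a finite-buffer half-duplex relay is known for two hops with on/off links. In this paper, we treat lines with any number of hops. Each relay stores at most $N$ packets. The link rates are bounded integers, are i.i.d. over links and slots, and are zero with positive probability. Links within a fixed distance cannot transmit together, and a central controller sees the current channel states. Let $T_\infty$ be the long-line limit of the best average rate per link when buffers are ignored. We prove that the optimal throughput, in the worst case over the number of hops, is $T_\infty-e^{-\gamma N/2+o(N)}$, where $\gamma\in(0,\infty)$ has a variational description. Hence buffers of size $(2/\gamma+o(1))\ln(1/\epsilon)$ are necessary and sufficient to achieve $T_\infty-\epsilon$ on lines of every length. Furthermore, we solve the variational problem for unit-rate links that are on with probability $p\in(0,1)$ and are subject only to the half-duplex constraint. In this case the worst-case optimal throughput is

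$$\frac{p}{1+p}-(1+2p)^{-N/2+o(N)}.$$

## I. Introduction

A relay buffer lets a network wait for good channels. Since memory is limited, a designer needs to know how much throughput a given buffer size costs, and whether the buffers must grow with the length of the route.

Consider first one half-duplex relay between a source and a destination. Adaptive link selection with infinite buffers is studied in [2], [3]. For a finite buffer and on/off links, Zhou, Cui and Tao [1] prove that a threshold policy is optimal. In their symmetric case, the links are on with probability $p$ and the buffer holds $N$ transmissions. Their formulas then show that the loss relative to an infinite buffer is of order $(1-p)^{N/2}$. The loss is small because the controller has a free choice whenever both links are on, and it can use that choice to move the queue toward the middle of the buffer. The authors of [1] point out that the multi-hop problem is open.

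Now consider a long line of such relays. A choice that helps one relay disturbs its neighbors. A long stretch of nearly full buffers can drain only through its ends. Moreover, a loss of $e^{-cN}$ at each of $H$ relays naively adds up to $He^{-cN}$, which would call for buffers growing with $H$. It is therefore unclear whether the exponential law survives.

Lyapunov methods apply to general networks. The algorithms of [4] have a gap of order $1/N$. Logarithmic delay tradeoffs appear in [5]. The floating-queue algorithm of [6] has an exponentially small gap and per-hop drop rate when the dual problem has a sharp unique optimum. The constants in these results depend on the network, and the best exponent is not identified. Large deviations methods [7], [8] do identify exponents. The closest result is due to Banerjee, Kanoria and Qian [8], who find the optimal exponent for closed assignment networks. There, too, the number of queues is fixed.

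On the other hand, long lines have been studied without opportunistic link selection. Martin [9] analyzes long tandem queues with blocking through last-passage percolation. Jelenković, Momčilović and Squillante [10] show that constant buffers preserve the throughput scaling of large wireless networks. Vellambi, Torabkhani and Fekri [11] give bounds and approximations for full-duplex erasure lines. In such lines with identical links, the loss is at least of order $1/N$ (see Section VII). We know of no earlier exponential bound on the loss that is uniform in the number of hops of a fading line.

In this paper, we prove such a bound together with a matching converse. We assume identically distributed, independent link rates as in Assumption 1, and centralized store-and-forward control. Theorem 1 determines the exact loss exponent of long lines for every such rate distribution and every interference range. Its policy splits the queue fluctuations by spatial scale and controls each scale separately. Theorem 2 evaluates the exponent for the symmetric on/off model of [1], extended to arbitrarily many hops.

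The proofs use several familiar tools: max-weight selection [12], exponential Lyapunov functions [5], [7], a pyramid decomposition into tent functions [13], and a last-passage description of blocking [9].

*Notations:* For a sequence $f$ on $\mathbb Z$, let $(\nabla f)_j=f_j-f_{j-1}$, $(\Delta f)_i=f_i-f_{i+1}$ and $\mathcal L=\Delta\nabla$. Thus $\langle\theta,\Delta f\rangle=\langle\nabla\theta,f\rangle$ and $\mathcal L$ is symmetric. We write $f(J)=\sum_{j\in J}f_j$, and $e_i$ is the $i$-th unit vector. The positive constants $B$ and $c$ may change from line to line. They never depend on $H$ or $N$.

## II. System Model

Nodes $0,1,\dots,H$ lie on a line, with $H\ge2$. Link $j$ goes from node $j-1$ to node $j$. Node $0$ is the source and node $H$ is the destination. Time is slotted.

### A. Physical Layer Model

In slot $t$, link $j$ can carry up to $G_j(t)$ packets. It is *on* if $G_j(t)>0$.

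**Assumption 1 (Fading Model).** The variables $G_j(t)$ are i.i.d. over $j$ and $t$, with values in $\{0,\dots,R\}$, where $R\ge1$. The values $0$ and $R$ both have positive probability.

Fix an integer $K\ge1$. Distinct links $j,j'$ *conflict* if $|j-j'|\le K$. The case $K=1$ is the half-duplex constraint. A *schedule* is an integer vector $s$ with $0\le s_j\le G_j$ in which no two conflicting links are both positive.

### B. Queueing Model

The source always has packets. Relay $i\in\{1,\dots,H-1\}$ holds $Q_i(t)\in\{0,\dots,N\}$ packets. Packets are neither dropped nor coded. Under schedules $s(t)$,

$$Q_i(t+1)=Q_i(t)+s_i(t)-s_{i+1}(t).\tag{1}$$

## III. Problem Formulation

### A. Control Policy

**Definition 1 (Policy).** In each slot, a policy chooses a schedule for which (1) keeps every queue in $\{0,\dots,N\}$. It may use the fading distribution, the current channel and queue states, the past, and private randomness.

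### B. MDP Formulation

The optimal throughput is

$$T(H,N)=\sup\ \liminf_{t\to\infty}\frac1t\sum_{t'<t}\mathbb E[s_H(t')],\tag{2}$$

where the supremum is over policies. This is a finite Markov decision process in which every queue state can be reached from every other. Hence its value does not depend on the initial state and is attained by a stationary policy [14, Chs. 8–9].

For an interval $J$ of links, let $M(J)$ be the largest value of $s(J)$ over all schedules, ignoring buffers. Define

$$T_\infty=\lim_{H\to\infty}\mathbb E[M([1,H])]/H.\tag{3}$$

The limit exists by Lemma 1 below.

**Problem 1 (Loss of Long Lines).** Determine how $T_\infty-\inf_HT(H,N)$ decays as $N\to\infty$.

## IV. Structure of Efficient Schedules

In this section, we describe the schedules that waste no transmission opportunity, and then define the exponent.

### A. Efficient Schedules

Extend the channel to all links $j\in\mathbb Z$. The on-links split into connected components under the conflict relation. A component with first link $j$ and last link $j'$ spans the nodes $j-1,\dots,j'$. These spans are disjoint. We call them *clusters*, and each remaining node is a cluster by itself.

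Let $\mathcal C(i)$ be the cluster of node $i$. Its size has an exponential tail, because $K$ consecutive off-links end a cluster.

**Definition 2 (Efficient Schedule).** A schedule on $\mathbb Z$ is *efficient* if it maximizes the number of packets sent within every cluster.

Let $\bar s$ be the average of the efficient schedules, taken uniformly in each cluster, and let $\xi=\bar s-\mathbb E\bar s_0$.

**Lemma 1 (Properties of Efficient Schedules).**

1. For every efficient $s$ and interval $J$, $M(J)-2R\le s(J)\le M(J)$. Hence $T_\infty=\mathbb E\bar s_0$.
2. Every efficient $s$ equals $\bar s+\nabla u$, where $u=\sum_{\mathcal C}u^{\mathcal C}$. The term $u^{\mathcal C}$ depends only on the choice made in $\mathcal C$ and vanishes outside the interior of $\mathcal C$. Also $|u_i|\le2R$ and $|(\mathcal Lu)_i|\le2R$.
3. For $\vartheta\in\ell^1$, let $\Gamma(\vartheta)=-\min\langle\vartheta,u\rangle$, the minimum being over efficient schedules. Then $\Gamma\ge0$, $\Gamma$ is $2R$-Lipschitz on $\ell^1$, and $\mathbb E\Gamma(\vartheta)\ge c_0\|\vartheta\|_1$ for some $c_0>0$.
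4. For $w\in\ell^1$ and real $y$, $\mathbb E\langle w,\xi\rangle^2\le B\|w\|_2^2$ and $\mathbb Ee^{y\xi(J)}\le e^{2R^2y^2|J|}$.

*Proof:* See Appendix A.

### B. The Exponent

For $\theta\in\ell^1(\mathbb Z)$, define

$$h(\theta)=\min_{s\text{ efficient}}\langle\theta,\Delta s\rangle=\langle\nabla\theta,\xi\rangle-\Gamma(\mathcal L\theta),\tag{4}$$

$$\gamma=\sup\{\tau\ge0:\ \mathbb Ee^{h(\theta)}\le1\text{ whenever }\|\theta\|_1\le\tau\}.\tag{5}$$

Since $|(\Delta s)_i|\le R$, the function $h$ is $R$-Lipschitz. Finitely supported $\theta$ therefore suffice in (5).

**Lemma 2 (Properties of the Exponent).** We have $0<\gamma<\infty$. For each $\tau<\gamma$ there is $c_1>0$ such that

$$\mathbb Ee^{h(\theta)}\le1-c_1\|\mathcal L\theta\|_1\quad\text{whenever }\|\theta\|_1\le\tau.\tag{6}$$

*Proof:* See Appendix A.

**Remark 1 (Interpretation of $\gamma$).** The condition $\mathbb Ee^{h(\theta)}\le1$ says that the controller can make $e^{\langle\theta,Q\rangle}$ a supermartingale without wasting a transmission. The quantity $\langle\theta,Q\rangle$ can rise by $\|\theta\|_1N/2$ above its value at half-full buffers. The margin in (6) is small for slowly varying $\theta$, which reflects the slow draining of long stretches.

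## V. Optimal Loss Exponent for General Case

In this section, we solve Problem 1 and describe a policy that attains the exponent.

### A. Loss Exponent

**Theorem 1 (Loss Exponent).** Let Assumption 1 hold and let $K\ge1$.

(i) For each $\gamma'<\gamma$ there is $B$ such that, for all $H\ge2$ and $N\ge1$,

$$T_\infty-Be^{-\gamma'N/2}\le T(H,N)\le T_\infty+2R/H.$$

(ii) For each $\gamma'>\gamma$ and all sufficiently large $N$,

$$\limsup_{H\to\infty}T(H,N)\le T_\infty-e^{-\gamma'N/2}.$$

In particular, $\inf_HT(H,N)=T_\infty-e^{-\gamma N/2+o(N)}$.

*Proof:* The upper bounds are proved in Appendix B, and the lower bound in Appendix E.

Since $T(H,N)$ is nondecreasing in $N$, the smallest buffer size that achieves $T_\infty-\epsilon$ for every $H$ is $(2/\gamma+o(1))\ln(1/\epsilon)$.

### B. Multiscale Policy

Fix $0<\tau<\gamma$ and $\eta\in(0,1/4)$. The policy has integer parameters $n_0<n_1$ and a parameter $\beta\in(0,1)$. Put $L=2^{n_0}$ and $\tau'=L^{-2}$. We shall choose $n_0$ large and then $\beta$ small, independently of $H$ and $N$. At the end we let $n_1\to\infty$. The controller simulates the channels outside $[1,H]$.

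For $n\ge0$ and $k\in\mathbb Z$, define the tent $\phi_{n,k}(j)=(1-|2^{-n}j-k|)^+$, and let

$$\psi_{n,k}=\phi_{n,k}-\tfrac12\phi_{n+1,\lfloor k/2\rfloor},\qquad\chi_{n,k}=\phi_{n,k}+\tfrac12\phi_{n+1,\lfloor k/2\rfloor},\qquad\Psi_{n,k}(i)=\sum_{j\le i}\psi_{n,k}(j).$$

The entries of $\psi_{n,k}$ sum to zero, so all three functions vanish at distance more than $3\cdot2^n$ from $k2^n$. Moreover, $|\psi_{n,k}|\le\chi_{n,k}$, $\sum_k\chi_{n,k}=2$ and $|\Psi_{n,k}|\le2^n$. The slopes of $\psi_{n,k}$ and $\chi_{n,k}$ are at most $2\cdot2^{-n}$.

Let $\xi_{n,k}$ be the average of $\xi_j$ over $k2^n\le j<(k+1)2^n$, and let $P_n=\sum_k\xi_{n,k}\phi_{n,k}$. Then

$$P_0=\xi,\qquad P_n-P_{n+1}=\sum_k\xi_{n,k}\psi_{n,k}.\tag{7}$$

The policy keeps two kinds of variables, all initially zero.

*Coarse variables.* For $n_0\le n<n_1$, put $\delta_n=2^{-n/4}$ and $A_n=N2^n\delta_n$. Let $g_{n,k}=2^{-n}\delta_n\operatorname{sgn}(d_{n,k})$, with $\operatorname{sgn}0=1$. Update

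$$d_{n,k}(t+1)=d_{n,k}(t)-g_{n,k}(t)+\xi_{n,k}(t)-o_{n,k}(t),\tag{8}$$

where $o_{n,k}(t)$ is the smallest correction in absolute value that keeps $d_{n,k}(t+1)$ in $[-A_n,A_n]$.

*Fine variables.* If the efficient schedule $\bar s+\nabla u$ is selected in slot $t$, update

$$D(t+1)=D(t)+u+\zeta+r,\tag{9}$$

where

$$\zeta=\sum_{n<n_0}\sum_k\xi_{n,k}\Psi_{n,k},\qquad r=\sum_{n_0\le n<n_1}\sum_kg_{n,k}\Psi_{n,k}.$$

Note that $\nabla\zeta=\xi-P_{n_0}$, $\|\zeta\|_\infty\le BL$ and $\|r\|_\infty\le BL^{-1/4}$. Write $x=\mathcal LD$.

**Algorithm 1 (One Slot of the Policy).**

1. Compute $\pi=\tau\mathcal L\sinh(\beta\tau x)+\tau'\sinh(\beta\tau'D)$, with $\sinh$ applied entrywise.
2. In each cluster, select an efficient schedule that minimizes $\langle\pi,u^{\mathcal C}\rangle$. Call the result $s(t)$.
3. Link $j\in[1,H]$ sends $s_j(t)$ packets if its sender has that many and its receiver has room for them. Otherwise it is *silenced*.
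4. Apply (8) and (9), whether or not any link was silenced.

Let $z(t)=\sum_{t'<t}(s(t')-T_\infty)$ be the centered cumulative selected flow. Summing (7)–(9) gives

$$z(t)=\nabla D(t)+\sum_{n,k}\Big(d_{n,k}(t)+\sum_{t'<t}o_{n,k}(t')\Big)\psi_{n,k}+\sum_{t'<t}P_{n_1}(t'),\tag{10}$$

where $n$ runs over $n_0\le n<n_1$.

### C. Drift and Blocking

Let $\mathcal F_t$ be the history before slot $t$. Define

$$Z_j=\sum_ie^{-\beta|i-j|}\big[\cosh(\beta\tau x_i)+\cosh(\beta\tau'D_i)\big],\qquad W_j=Z_j^{1/\beta}.$$

These are finite because $D(t)$ is a bounded sequence for each $t$. They satisfy

$$W_i\le e^{|i-j|}W_j,\qquad W_j\ge2^{-1/\beta}e^{-|i-j|}\max\{e^{\tau|x_i|},e^{\tau'|D_i|}\}.\tag{11}$$

**Lemma 3 (Local Drift).** For every sufficiently large $n_0$ there are $\beta,c_2\in(0,1)$ and $B_2$, independent of $H,N,n_1$, such that for all $j$ and $t$,

$$\mathbb E[W_j(t+1)\mid\mathcal F_t]\le(1-c_2)W_j(t)+B_2.$$

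*Proof:* See Appendix C.

A silenced link falls behind, which may silence its neighbors later. The next lemma bounds this effect at a rate that does not depend on the length of the line.

**Lemma 4 (Growth of the Lag).** Let $J$ be a finite interval and $\lambda,\kappa>0$. For $j\in J$, let $v_j(t)\ge0$ be $\mathcal F_{t+1}$-measurable. Let $F_j(t)\ge1$ be $\mathcal F_t$-measurable, with $F_j(0)$ deterministic. Suppose that $F_i(t)\le2e^{|i-j|}F_j(t)$ and

$$\mathbb E\big[F_j(t+1)e^{\lambda v_j(t)}\mid\mathcal F_t\big]\le(1+\kappa)F_j(t).\tag{12}$$

Then there is a process $\Lambda$ with $\Lambda(0)=0$ such that

$$\Lambda_j(t+1)\ge\Lambda_j(t)+v_j(t),\qquad|\Lambda_j(t)-\Lambda_{j+1}(t)|\le\frac{10}\lambda,\qquad\limsup_{t\to\infty}\frac{\mathbb E\max_j\Lambda_j(t)}t\le\frac{5\kappa}\lambda.$$

*Proof:* See Appendix D.

## VI. Optimal Loss Exponent for Special Case

In this section, $K=1$ and each link has rate $R$ with probability $p\in(0,1)$ and rate $0$ otherwise. For $H=2$ and $N$ a multiple of $R$, this is the symmetric case of [1]. The function $h$ scales with $R$, so the lemmas below take $R=1$. Put

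$$\bar p=1-p,\qquad a=\frac p{1+p},\qquad b=\frac1{1+p}.$$

Efficient schedules are now maximum matchings. A cluster with an even number of nodes has exactly one. A cluster with an odd number of nodes has one for each odd position, namely the matching that leaves the node in that position uncovered.

The left-greedy matching $s^{\rm L}_j=G_j(1-s^{\rm L}_{j-1})$ is efficient. It is a stationary reversible two-state Markov chain with mean $a$ and covariances $ab(-p)^{|i-j|}$. Denote its law by $\nu$. By reversibility, the right-greedy matching $s^{\rm R}$ also has law $\nu$.

**Lemma 5 (Tilted Matchings).** For every node $I$ and either sign, there is a randomized choice of efficient schedule whose law has density $1\pm a(\Delta s)_I$ with respect to $\nu$. Moreover, $h(\pm e_I)$ equals $1,0,-1$ with probabilities $ab,\ b\bar p,\ a(1+a)$, respectively.

*Proof:* See Appendix F.

Since $(1+a)/b=1+2p$, it follows that

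$$\mathbb Ee^{\tau h(\pm e_I)}-1=ab(e^\tau-1)\big(1-(1+2p)e^{-\tau}\big).\tag{13}$$

Thus $\gamma\le\ln(1+2p)$. It remains to show that no combination of relays is harder to protect than a single relay.

For finitely supported $\theta$, let $\Phi_j=\sum_{i<j}(-1)^i\theta_i$. Call $\theta$ *balanced* if $\max\Phi-\min\Phi\le\frac23\|\theta\|_1$.

**Lemma 6 (Reduction to Balanced Vectors).** Every finitely supported $\theta$ can be written as $\theta^0+\sum_i\lambda_ie_i$, where $\theta^0$ is balanced, $\|\theta^0\|_1+\sum_i|\lambda_i|=\|\theta\|_1$, and $h(\theta)=h(\theta^0)+\sum_ih(\lambda_ie_i)$ almost surely.

**Lemma 7 (Mean Drift of Balanced Vectors).** Let $\theta$ be balanced with $\|\theta\|_1=1$, and let $\sigma^2=\mathbb E_\nu\langle\theta,\Delta s\rangle^2$. Then

$$-\mathbb Eh(\theta)\ge\frac{3a}{3-2a}\,\sigma^2.$$

*Proof of Lemmas 6 and 7:* See Appendix G.

**Theorem 2 (Closed Form for On/Off Links).** For $K=1$ and i.i.d. links of rate $R$ that are on with probability $p\in(0,1)$, we have $T_\infty=Rp/(1+p)$ and $\gamma=\ln(1+2p)/R$. Hence

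$$\inf_HT(H,N)=\frac{Rp}{1+p}-(1+2p)^{-N/(2R)+o(N)}.$$

*Proof:* See Appendix H.

## VII. Discussion

### A. Comparison with Two Hops

Take $R=1$. The two-hop loss in [1] has exponent $\frac12\ln\frac1{1-p}$, and the long-line loss has exponent $\frac12\ln(1+2p)$. Each loss is measured from its own ceiling. The exponents coincide at $p=1/2$, where a line of any length achieves at least $1/3-2^{-N/2+o(N)}$. For $p<1/2$ the long line has the larger exponent. As $p\to1$, the two-hop exponent diverges while the long-line exponent tends to $\frac12\ln3$.

### B. Comparison with Full Duplex

Theorem 1 fails without conflicts. Take $K=0$ and unit-rate on/off links, so that $T_\infty=p$. If links 1 and 2 sent whenever they were on, $(Q_1-N/2)^2$ would have drift $2p\bar p$. Leaving on-links idle alters its increment by at most $2N$. In steady state, one of the two links is therefore on and idle with probability at least $p\bar p/N$. This gives $T(H,N)\le p-p\bar p/(2N)$.

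The half-duplex constraint lowers the ceiling. It also creates the free choices that make small buffers sufficient.

### C. Limitations

The theorems give the exponent, but not the factor $e^{o(N)}$ or an exactly optimal policy. The loss is measured from $T_\infty$. A fixed short line may exceed $T_\infty$, by at most $2R/H$, and we do not determine how fast it approaches its own infinite-buffer throughput. Algorithm 1 is centralized, and we make no claim about distributed policies.

## VIII. Conclusion

For half-duplex lines with i.i.d. bounded link rates that vanish with positive probability, the worst-case finite-buffer loss over all line lengths decays exponentially, with exponent $\gamma/2$. The buffer size needed to come within $\epsilon$ of the long-line ceiling is logarithmic in $1/\epsilon$ and independent of the number of hops. For on/off links with only the half-duplex constraint, the exponent is $\ln(1+2p)/(2R)$.

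## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* (1) Replace $s$ on $J$ by a maximizer for $M(J)$, and switch off the active links within distance $K$ of $J$. There is at most one on each side. By efficiency this cannot increase the total, so $s(J)\ge M(J)-2R$. The same bounds hold for $\bar s$, which gives $T_\infty=\mathbb E\bar s_0$.

(2) For $i$ in the cluster $[i_0,i_1]$, set $u_i=\sum_{i_0<j\le i}(s_j-\bar s_j)$. This vanishes at both ends of the cluster, and $|u_i|\le2R$ by (1). Also $\mathcal Lu=\Delta s-\Delta\bar s$.

(3) The options $u^{\mathcal C}$ average to zero, so each cluster contributes a nonnegative amount to $\Gamma$. With a fixed positive probability, links $i$ and $i+1$ have rate $R$ and the $K$ links on each side are off. Then $u_i=\pm R/2$ are the two options, and this cluster contributes $R|\vartheta_i|/2$. The Lipschitz bound follows from (2).

(4) Outside an event of probability $Be^{-cn}$, $\bar s_j$ is determined by the links within distance $n$. Its covariances are therefore summable, which gives the first bound.

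By (1), $\xi(J)$ is the sum of $M(J)-\mathbb EM(J)$ and a centered variable with range $2R$. Changing one $G_j$ changes $M(J)$ by at most $R$. The bounded differences inequality and Hoeffding's lemma [15], combined by Cauchy–Schwarz, give

$$\ln\mathbb Ee^{y\xi(J)}\le y^2R^2|J|/4+y^2R^2\le2R^2y^2|J|.\qquad∎$$

*Lemma 2.* By (4), $\mathbb Eh(\theta)\le-c_0\|\mathcal L\theta\|_1$. Also

$$\|\nabla\theta\|_2^2=\langle\theta,\mathcal L\theta\rangle\le\|\theta\|_\infty\|\mathcal L\theta\|_1,\tag{14}$$

so $\mathbb Eh(\theta)^2\le B\|\theta\|_1\|\mathcal L\theta\|_1$. For small $\|\theta\|_1$ we get $\mathbb Ee^h\le1+\mathbb Eh+\mathbb Eh^2\le1$. Hence $\gamma>0$. Since $h(e_0)=R$ with positive probability, $\gamma<\infty$.

Take $\tau/\gamma<\rho<1$ and let $f(y)=e^y-1-y$. By strict convexity, $f(y)/f(y/\rho)<\rho$ for $y\ne0$. The ratio tends to $\rho^2$ at $0$, so it is at most some $\alpha<\rho$ on $|y|\le R\tau$. Using $\mathbb Ee^{h/\rho}\le1$,

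$$\mathbb Ee^h-1\le\mathbb Eh+\alpha\,\mathbb Ef(h/\rho)\le(1-\alpha/\rho)\,\mathbb Eh.$$

This proves (6). ∎

## Appendix B: Proof of the Upper Bounds in Theorem 1

Run an optimal stationary policy in steady state. Every link then carries mean rate $T(H,N)$. By Lemma 1,

$$HT(H,N)\le\mathbb EM([1,H])\le HT_\infty+2R.$$

For (ii), choose $\theta$ supported in some $[-m,m]$ with $\|\theta\|_1<\gamma'$ and $\mathbb Ee^{h(\theta)}=1+\epsilon>1$. Reflecting the line shows that $(-\theta_{-i})_i$ has the same properties. Its entries have the opposite sum.

Set the policy's schedule to zero outside $[1,H]$. Call a cluster *deficient* if the policy sends fewer packets in it than an efficient schedule does. Call node $i$ *bad* if $\mathcal C(i)$ is deficient or has more than $N^2$ nodes. Let $b_H$ be the probability of being bad, averaged over the relays.

Each deficient cluster loses at least one packet. Summing over the clusters that meet $[0,H]$ gives

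$$T(H,N)\le T_\infty+O(1/H)-N^{-2}\big(b_H-Be^{-cN^2}\big).\tag{15}$$

For $m<i<H-m$, let $f_i=\exp\sum_k\theta_k(Q_{i+k}-N/2)$, so that $f_i\le e^{N\|\theta\|_1/2}$. If none of the nodes $i-m,\dots,i+m$ is bad, the policy is efficient on their clusters. Then $\ln f_i$ increases by at least a translate of $h(\theta)$, which is independent of $Q$. Stationarity yields

$$\epsilon\,\mathbb Ef_i\le e^{(R+N/2)\|\theta\|_1}\sum_{|k|\le m}\Pr[i+k\text{ is bad}].$$

Let $\bar Q$ be the mean queue length averaged over the relays. By Jensen's inequality, the average of $\mathbb Ef_i$ over $i$ is at least

$$\exp\Big((\bar Q-N/2)\sum_k\theta_k-O(N/H)\Big).$$

For each $H$, use $\theta$ or its reflection so that the first term in this exponent is nonnegative. Then $\liminf_Hb_H\ge ce^{-N\|\theta\|_1/2}$. Substituting into (15) proves (ii). ∎

## Appendix C: Proof of Lemma 3

Take $j=0$, condition on $\mathcal F_t$, and write $Z=Z_0$, $W=W_0$, $U=\ln W$. In this appendix, $B$ is also independent of $n_0$ and $\beta$. Define

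$$\theta_i=\frac{\tau e^{-\beta|i|}\sinh(\beta\tau x_i)}Z,\qquad\theta'_i=\frac{\tau'e^{-\beta|i|}\sinh(\beta\tau'D_i)}Z,\qquad\vartheta=\mathcal L\theta+\theta',\qquad\omega=\|\vartheta\|_1.$$

Then $\|\theta\|_1\le\tau$, $\|\theta'\|_1\le\tau'$ and $\omega\le B$.

Let $\alpha$ index the four numbers $y_\alpha\in\{\pm\tau x_i,\pm\tau'D_i\}$ at each site $i=i_\alpha$. The weights $m_\alpha=\frac12e^{\beta(y_\alpha-|i_\alpha|-U)}$ sum to one.

*Step 1: linearization.* By (9), each $y_\alpha$ changes by at most $B$ in one slot. Hoeffding's lemma for the weights $m_\alpha$ gives

$$U(t+1)-U(t)\le\langle\vartheta,u+\zeta+r\rangle+B\beta.$$

*Step 2: the selected schedule is nearly best for $\vartheta$.* For any option in a cluster $\mathcal C$,

$$\langle\vartheta,u^{\mathcal C}\rangle=\sum_{i\in\mathcal C}\big[\theta_i(\mathcal Lu^{\mathcal C})_i+\theta'_iu^{\mathcal C}_i\big].$$

Replace each factor $e^{-\beta|i|}$ by its minimum over $\mathcal C$. The sum becomes a fixed positive multiple of $\langle\pi,u^{\mathcal C}\rangle$. It changes by at most $2R\beta|\mathcal C|\sum_{i\in\mathcal C}(|\theta_i|+|\theta'_i|)$. Hence the selected $u$ satisfies

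$$0\le\langle\vartheta,u\rangle+\Gamma(\vartheta)\le4R\beta\sum_i|\mathcal C(i)|\,(|\theta_i|+|\theta'_i|).$$

The right side has mean at most $B\beta$.

Put $X=\langle\vartheta,\zeta\rangle-\Gamma(\vartheta)$. Since $\mathcal L\zeta$ and $\tau'\zeta$ are bounded by $B$, so are $X$ and $\langle\vartheta,u\rangle+\Gamma(\vartheta)$. Therefore

$$\mathbb E[W(t+1)]/W(t)\le e^{\omega\|r\|_\infty}\,\mathbb Ee^X+B\beta.\tag{16}$$

*Step 3: $\omega\ge\tau'/5$ once $U$ exceeds some $U_0(\beta,n_0)$.* Let $U\ge(\ln2)/\beta$ and $\rho_i=1/(U+|i|)$. By (11), $\rho_{i_\alpha}|y_\alpha|\le2$. Thus $\|\rho D\|_\infty\le2/\tau'$, where products of sequences are entrywise.

Since $|\rho_i-\rho_{i\pm1}|=\rho_i\rho_{i\pm1}$, we have $|\mathcal L(\rho D)_i-\rho_ix_i|\le4/(\tau'U)$. Consequently,

$$\frac{2\omega}{\tau'}\ge\langle\vartheta,\rho D\rangle\ge\sum_\alpha m_\alpha\rho_{i_\alpha}y_\alpha-\frac{4\tau}{\tau'U}.$$

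The indices with $\rho_{i_\alpha}y_\alpha<1/2$ have total weight at most $2\sum_ie^{-\beta(U+|i|)/2}$, which tends to zero as $U\to\infty$. The right side is therefore at least $2/5$ for large $U$.

*Step 4: if $\omega\ge\tau'/5$ and $L$ is large, then $\mathbb Ee^X\le1-c_3\omega$, with $c_3>0$ independent of $L$ and $\beta$.* Write

$$\langle\vartheta,\zeta\rangle=\langle\nabla\theta,\xi\rangle+X',\qquad X'=\langle\theta',\zeta\rangle-\langle\theta,\Delta P_{n_0}\rangle.$$

We have $|X'|\le B/L$. By Lemma 1, $\mathbb E\xi_{n,k}^2\le B2^{-n}$. This gives $\mathbb E\zeta_i^2\le BL$ and $\mathbb E(\Delta P_{n_0})_i^2\le BL^{-3}$. Hence $\mathbb EX'^2\le BL^{-3}\le B\omega^{3/2}$.

Next, $\|\mathcal L\theta\|_1\le\omega+\tau'\le6\omega$. Telescoping $\theta_i^2$ gives

$$\|\theta\|_\infty^2\le2\|\theta\|_1\|\nabla\theta\|_\infty\le2\tau\|\mathcal L\theta\|_1.$$

By (14) and Lemma 1, $\mathbb E\langle\nabla\theta,\xi\rangle^2\le B\omega^{3/2}$. Thus $\mathbb EX^2\le B\omega^{3/2}$, while $\mathbb EX\le-c_0\omega$ and $|X|\le B$. It follows that $\mathbb Ee^X\le1-c_0\omega/2$ whenever $\omega\le\omega_0$, for a constant $\omega_0>0$ independent of $L$ and $\beta$.

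If $\omega>\omega_0$, we use $X\le h(\theta)+B/L$ and (6). For large $L$,

$$\mathbb Ee^X\le e^{B/L}\big(1-c_1(\omega-\tau')\big)\le1-c_1\omega/2.$$

*Step 5: choice of parameters.* Take $L$ so large that also $\|r\|_\infty\le c_3/2$. For $U\ge U_0$, the right side of (16) is at most $e^{-c_3\tau'/10}+B\beta$. This is less than one for small $\beta$. For $U<U_0$, Step 1 bounds $W(t+1)$ by a constant. ∎

## Appendix D: Proof of Lemma 4

Put $\lambda'=\lambda/5$ and define

$$\Lambda_i(t+1)=\max_{j\in J}\big\{\Lambda_j(t)+v_j(t)-2|i-j|/\lambda'\big\}.$$

The first two properties are immediate. Since $\Lambda(t)$ is $2/\lambda'$-Lipschitz,

$$e^{\lambda'\Lambda_i(t+1)}\le e^{\lambda'\Lambda_i(t)}+\sum_je^{-2|i-j|}e^{\lambda'\Lambda_j(t)}\big(e^{\lambda'v_j(t)}-1\big).$$

Let $S(t)=\sum_je^{\lambda'\Lambda_j(t)}F_j(t)$. Multiply the last inequality by $F_i(t+1)$ and sum over $i$. Using $\sum_i2e^{-|i|}<5$ and $1+5(e^y-1)\le e^{5y}$, we obtain

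$$S(t+1)\le\sum_je^{\lambda'\Lambda_j(t)}F_j(t+1)e^{\lambda v_j(t)}.$$

By (12), $\mathbb ES(t)\le(1+\kappa)^tS(0)$. Jensen's inequality now gives $\lambda'\,\mathbb E\max_j\Lambda_j(t)\le\kappa t+\ln S(0)$. ∎

## Appendix E: Proof of the Lower Bound in Theorem 1

We may assume that $N$ is large and that every queue starts at $\lfloor N/2\rfloor$. We construct a process that dominates the number of packets withheld by silencing.

*Fine scale.* Let $W^*=2^{-1/\beta}e^{\tau(1/2-\eta)N-1}$. For $j\in[1,H]$, put

$$F_j=1+W_j/W^*,\qquad v_j(t)=R\,\mathbf 1\{W_j(t)\ge W^*\}.$$

By Lemma 3, the conditional mean of $F_j(t+1)$ is at most $F_j(t)+B_2/W^*$. When $W_j(t)\ge W^*$, it is at most $(1-c_2/2)F_j(t)+B_2/W^*$. Thus (12) holds with $\lambda=c_2/(2R)$ and $\kappa=2B_2/W^*$. Let $\Lambda^{\rm f}$ be the process given by Lemma 4.

*Coarse scales.* Fix $n$ and $k$, and drop these indices from $d$, $g$, $o$ and $A$. Let $y=y_n=\delta_n/(2R^2)$ and $\varepsilon=2^{-n}\delta_n$. Lemma 1 gives $\mathbb Ee^{\pm y\xi_{n,k}}\le e^{y\varepsilon}$. For $\tilde d=d-g+\xi_{n,k}$, it follows that

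$$\mathbb E[\cosh(y\tilde d)\mid\mathcal F_t]\le e^{y\varepsilon}\cosh\big(y(|d|-\varepsilon)\big)\le\cosh(yd)+2.$$

For large $n_0$ we have $yA=N2^{n/2}/(2R^2)\ge1$. Put

$$F=1+\frac{\cosh(yd)}{\cosh(yA)}\in[1,2],\qquad v=|o|=(|\tilde d|-A)^+.$$

If $v>0$, then $\cosh(y\tilde d)/\cosh(yA)\ge e^{yv/2}$, and $1+e^{yv/2}\ge2e^{yv/4}$. So in every case

$$F(t+1)e^{yv/4}\le1+\cosh(y\tilde d)/\cosh(yA).$$

Thus (12) holds with $\lambda=y_n/4$ and $\kappa=4e^{-y_nA_n}$. Apply Lemma 4 to the indices $k$ for which $\chi_{n,k}$ does not vanish on $[1,H]$, and call the result $\Lambda_{n,k}$.

*The dominating process.* Let $P^*(t)=\max_{1\le j\le H}|P_{n_1}(t)_j|$. On the links $1,\dots,H$, define

$$\Lambda(t)=\Lambda^{\rm f}(t)+\sum_{n,k}\Big(\Lambda_{n,k}(t)\chi_{n,k}+\sum_{t'<t}o_{n,k}(t')\psi_{n,k}\Big)+\sum_{t'<t}\big(P_{n_1}(t')+P^*(t')\big).$$

Since $|\psi_{n,k}|\le\chi_{n,k}$, each of the three terms is nondecreasing in $t$. Moreover, $\Lambda_j$ increases by at least $R$ whenever $W_j\ge W^*$. By (10),

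$$z-\Lambda=\nabla D-\Lambda^{\rm f}+\sum_{n,k}\big(d_{n,k}\psi_{n,k}-\Lambda_{n,k}\chi_{n,k}\big)-\sum_{t'<t}P^*(t').\tag{17}$$

Because $\sum_k\chi_{n,k}$ is constant, the level-$n$ term has slope at most $B2^{-n}(A_n+1/y_n)\le BN\delta_n$. Here $B$ does not depend on $n_0$. For large $n_0$, these slopes add up to at most $\eta N/2$.

The slope of $\Lambda^{\rm f}$ is bounded independently of $N$, and the last term in (17) does not depend on the link. If $W_j<W^*$, then (11) gives $|x_{j-1}|,|x_j|<(1/2-\eta)N$. Hence, for large $N$ and each neighboring link $j'\in[1,H]$,

$$W_j<W^*\ \Longrightarrow\ (z-\Lambda)_j-(z-\Lambda)_{j'}\le N/2-2R-1.\tag{18}$$

*Comparison.* Let $\ell_j(t)$ be the number of packets selected but not sent on link $j$ before slot $t$. Then $Q_i=\lfloor N/2\rfloor+\Delta(z-\ell)_i$. We show by induction on $t$ that $\ell\le\Lambda$.

Suppose that link $j$ is silenced in slot $t$, so that $\ell_j$ grows by at most $R$. If $W_j\ge W^*$, then $\Lambda_j$ grows by at least $R$ and the inequality persists.

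Otherwise, note that silencing requires $Q_j>N-R$ or $Q_{j-1}<R$ at a relay. Let $j'$ be the other link at that relay. Then

$$(z-\ell)_j-(z-\ell)_{j'}>N/2-R-1.$$

With (18), this gives $\Lambda_j-\ell_j>\Lambda_{j'}-\ell_{j'}+R\ge R$. Again the inequality persists.

*Throughput.* By time $t$, the destination has received at least $T_\infty t+(z-\Lambda)_H(t)$ packets. Lemma 3 and (11) show that $\mathbb E|(\nabla D)_H(t)|$ is bounded in $t$. Lemma 1 gives $\mathbb EP^*\le BH2^{-n_1/2}$. From (17) and Lemma 4,

$$T(H,N)\ge T_\infty-Be^{-\tau(1/2-\eta)N}-B\sum_{n\ge n_0}2^{n/4}e^{-N2^{n/2}/(2R^2)}-BH2^{-n_1/2}.$$

For large $n_0$, the sum is at most $Be^{-\tau N}$. Let $n_1\to\infty$. Choosing $\tau$ and $\eta$ with $\tau(1-2\eta)\ge\gamma'$ proves the lower bound. ∎

## Appendix F: Proof of Lemma 5

On a half-line of nodes, the greedy matching can run *outward* from the endpoint or *inward* toward it. Both are maximum matchings of that half-line. Let $\varrho$ be the law of the outward one.

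By the Markov property and reversibility, under $\nu$ and given $s_j=0$, the two sides of link $j$ are independent with law $\varrho$.

Let $l$ be the number of consecutive on-links among $I,I-1,\dots$. It is odd with probability $a$, and it is odd exactly when $s^{\rm L}_I=1$. So, given that $l$ is even, the inward matching of the nodes left of $I$ has law $\varrho$. Define $l'$ likewise from the links $I+1,I+2,\dots$, and $l''$ from $I+2,I+3,\dots$. We distinguish three cases.

(1) *$l$ is odd and $l'$ is even.* This has probability $ab$. The cluster of $I$ has even size, and $(\Delta s)_I=1$ is forced. Use $s^{\rm L}$ on the nodes up to $I$ and $s^{\rm R}$ on the rest. The conditional law is $\nu(\cdot\mid s_I=1)$.

(2) *$l$ is even and $l'=0$.* This has probability $b\bar p$, and $(\Delta s)_I\ge0$ is forced. Leave $I$ uncovered. Use the inward matching on its left and the outward matching on its right. The conditional law is $\nu(\cdot\mid s_I=s_{I+1}=0)$.

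(3) *Link $I+1$ is on, and $l,l''$ are not both odd.* This is the remaining case, with probability $p(1-a^2)=a(1+a)$. Activate link $I+1$. Any maximum matchings of the two remaining half-lines complete it to an efficient schedule, since at most one node of the cluster stays uncovered.

In case (3), call a half-line even or odd according to $l$ or $l''$. For some signed measure $\delta$, the laws restricted to these events are

- $b\varrho$ for the inward matching on an even half-line;
- $b\varrho+\delta$ for the outward matching on an even half-line;
- $a\varrho-\delta$ for the outward matching on an odd half-line.

Put $\alpha=1/(2+p)$. If both half-lines are even, match both outward with probability $2\alpha$, and both inward otherwise. If one is odd, match it outward, and match the other outward with probability $\alpha$ and inward otherwise.

Write tensor products by juxtaposition. Given that link $I+1$ is on, the resulting measure is

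$$b^2\varrho\varrho+2\alpha(b\,\delta\varrho+b\,\varrho\delta+\delta\delta)+(b\varrho+\alpha\delta)(a\varrho-\delta)+(a\varrho-\delta)(b\varrho+\alpha\delta).$$

The terms in $\delta\delta$ cancel. So do those in $\delta\varrho$ and $\varrho\delta$, because $\alpha(2b+a)=b$. What remains is $(1-a^2)\varrho\varrho$. The conditional law in case (3) is therefore $\nu(\cdot\mid s_{I+1}=1)$.

Under $\nu$, the values $(\Delta s)_I=1,0,-1$ have probabilities $a,\ b\bar p,\ a$. Thus the constructed law has density $1-a(\Delta s)_I$. In each case the construction minimizes $(\Delta s)_I$, which gives the law of $h(e_I)$. Reflection gives the other sign. ∎

## Appendix G: Proofs of Lemmas 6 and 7

*Lemma 6.* Let $\bar\Phi_i=(\Phi_i+\Phi_{i+1})/2$. Call $I$ *dominant* if $\bar\Phi_I$ strictly separates $\{\Phi_j:j\le I\}$ from $\{\Phi_j:j>I\}$. This forces $\theta_I\ne0$.

First, we show that a vector with no dominant node is balanced. Changing the sign of $\theta$ if necessary, assume that $\Phi$ attains its minimum before its maximum. For almost every level between these extremes, let $n_+\ge1$ and $n_-$ count the upward and downward crossings by the steps of $\Phi$.

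Let $\mathcal A$ be the set of levels crossed once, and $\mathcal B$ the set of the other levels. On $\mathcal B$, both $n_+$ and $n_-$ are at least one. The levels crossed only by step $I$ form an interval that omits the midpoint of that step, because $I$ is not dominant. So at least half of each upward step lies in $\mathcal B$, and $|\mathcal A|\le\int_{\mathcal B}n_+$. Therefore

$$3(|\mathcal A|+|\mathcal B|)\le2|\mathcal A|+\int_{\mathcal B}(n_++3)\le2|\mathcal A|+2\int_{\mathcal B}(n_++n_-)=2\|\theta\|_1,$$

as claimed.

Next, let $I$ be dominant and put $e=\operatorname{sgn}(\theta_I)e_I$. In an odd cluster with first node $i_0$, the matching that leaves node $m$ uncovered contributes a constant minus $2(-1)^{i_0}\bar\Phi_m$ to $\langle\theta,\Delta s\rangle$.

Dominance strictly orders the values $\bar\Phi_m$ among the three groups $m<I$, $m=I$ and $m>I$. For the vector $e$, the corresponding values are constant within each group and are ordered in the same way. Hence every minimizing schedule for $\theta$ also minimizes for $e$. For small $\epsilon>0$, node $I$ is still dominant for $\theta-\epsilon e$. So $\theta-\epsilon e$ and $e$ have a common minimizer, and

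$$h(\theta)=h(\theta-\epsilon e)+h(\epsilon e).$$

Finally, consider all $(\lambda_i)$, with $\lambda_i$ between $0$ and $\theta_i$, for which the identity in the lemma holds for every channel state with finite clusters. This set is compact and contains zero. Choose an element that maximizes $\sum_i|\lambda_i|$. The remainder $\theta^0$ has no dominant node, since otherwise the sum could be increased. Hence $\theta^0$ is balanced. ∎

*Lemma 7.* For an interval $\mathcal C$ with an odd number of nodes, let $E$ and $O$ be its nodes in even and odd positions. Let $\Pr[\mathcal C]$ be the probability that it is a cluster. Put

$$A_{\mathcal C}=\sum_{i\in E}(\mathcal L\theta)_i,\qquad w_{\mathcal C}=\theta(E)-p\,\theta(O).$$

Then $A_{\mathcal C}$ is the difference between the contributions of $s^{\rm L}$ and $s^{\rm R}$ on $\mathcal C$. Both greedy matchings give $\langle\theta,\Delta s\rangle$ mean zero. Choosing the better one in each cluster shows that

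$$-\mathbb Eh(\theta)\ge\tfrac12\sum_{\mathcal C}\Pr[\mathcal C]\,|A_{\mathcal C}|.\tag{19}$$

Consider the event that $i$ is in an even position of an odd cluster that also contains $j$. Its probability is $a^2p^{|i-j|}$ if $i-j$ is even, and $ab\,p^{|i-j|}$ if $i-j$ is odd. Since $pb=a$,

$$\sum_{\mathcal C}\Pr[\mathcal C]A_{\mathcal C}w_{\mathcal C}=a^2\sum_{i,j}(-p)^{|i-j|}(\mathcal L\theta)_i\theta_j=a^2\sum_{i,j}(-p)^{|i-j|}(\nabla\theta)_i(\nabla\theta)_j=p\sigma^2.$$

Also $\sum_{\mathcal C}\Pr[\mathcal C]A_{\mathcal C}=a^2\sum_i(\mathcal L\theta)_i=0$. We may therefore subtract any constant from $w_{\mathcal C}$.

Write $w_{\mathcal C}=\bar p\,\theta(E)+p\,(\theta(E)-\theta(O))$. The values $\theta(E)$ lie in an interval of length $\|\theta\|_1=1$. Balance gives $|\theta(E)-\theta(O)|\le2/3$. So all $w_{\mathcal C}$ lie in an interval of length $\bar p+4p/3=1+p/3$.

Subtracting the center of this interval and using (19), we obtain $p\sigma^2\le-(1+p/3)\,\mathbb Eh(\theta)$. Finally, $p/(1+p/3)=3a/(3-2a)$. ∎

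## Appendix H: Proof of Theorem 2

Take $R=1$. Since $s^{\rm L}$ is efficient, Lemma 1 gives $T_\infty=a$. Put

$$\tau=\ln(1+2p)=\ln\frac{1+a}{1-a}.$$

By (13), $\gamma\le\tau$. By Jensen's inequality, it suffices to prove that $\mathbb Ee^{\tau h(\theta)}\le1$ for finitely supported $\theta$ with $\|\theta\|_1=1$.

By Lemma 6, $h(\theta)$ is a convex combination of values of $h$ at vectors $\pm e_i$ and at a balanced vector of norm one. By convexity of the exponential and (13), we may assume that $\theta$ is balanced.

Let $c_*=\frac25a(3-2a)$. We shall use the inequality

$$(1-ay)\max\{e^{\tau y},\,e^{-\tau}+c_*(1+y)\}\le1+(\tau-a)y+\tfrac45a^3y^2,\qquad|y|\le1,\tag{20}$$

which is proved below.

Choose $I$ with probability $|\theta_I|$ and apply Lemma 5 with the sign opposite to that of $\theta_I$. The resulting efficient schedule has density $1-aY$ with respect to $\nu$, where $Y=\langle\theta,\Delta s\rangle$. Let $Y'$ be the value of $\langle\theta,\Delta s\rangle$ under this schedule. Then $-1\le h(\theta)\le Y'\le1$ and $\mathbb EY'=-a\sigma^2$.

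A convex function on $[-1,Y']$ is largest at an endpoint, so

$$e^{\tau h}+c_*(Y'-h)\le\max\{e^{\tau Y'},\,e^{-\tau}+c_*(1+Y')\}.$$

Take expectations and use (20) with $\mathbb E_\nu Y=0$. This gives

$$\mathbb Ee^{\tau h}+c_*\,\mathbb E(Y'-h)\le1+\tfrac45a^3\sigma^2.$$

By Lemma 7, $\mathbb E(Y'-h)\ge2a^2\sigma^2/(3-2a)$. Thus $c_*\mathbb E(Y'-h)\ge\frac45a^3\sigma^2$, and $\mathbb Ee^{\tau h}\le1$ follows.

It remains to prove (20). Write $\tau=2a+\lambda a^3$. The power series of $\tau$ shows that $\lambda$ increases with $a$. As $0<a<1/2$,

$$2/3<\lambda<8(\ln3-1)<0.79.$$

*First branch.* Let $f(y)=1+(\tau-a)y+\lambda a^3y^2-(1-ay)e^{\tau y}$. Its third derivative has one simple zero, so $f$ has at most four zeros, counted with multiplicity. It has a double zero at $0$ and a zero at $-1$. Moreover,

$$f'(-1)=a^3\Big[\frac2{1+a}-(2-a)\lambda\Big]>0,$$

since $(1+a)(2-a)\le9/4$. Because $f\to+\infty$ as $y\to-\infty$, the fourth zero lies to the left of $-1$. Hence $f\ge0$ on $[-1,\infty)$. As $\lambda<4/5$, this proves (20) for the first branch.

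*Second branch.* Put $v=1+y\ge0$ and $d=4/5-\lambda\in(0.01,\,2/15)$. The right side of (20) minus $(1-ay)(e^{-\tau}+c_*v)$ equals

$$da^3(1-v)+a\Big(\frac2{1+a}-\frac65-\frac{2a}5\Big)v+\frac65a^2v^2.$$

The expression in parentheses is at least $-\frac4{15}a^2$. Indeed, adding $\frac4{15}a^2$ to it gives a decreasing function on $[0,1/2]$ that vanishes at $1/2$. Also $\frac65a^2\ge\frac{12}5a^3$. The difference is therefore at least

$$a^3\Big[d(1-v)-\tfrac4{15}v+\tfrac{12}5v^2\Big].$$

For $v\le1$, the bracket is at least $0.01-0.28v+2.4v^2$, which has negative discriminant. For $v\ge1$, it is at least $2.4v^2-0.4v>0$. This proves (20), and so $\gamma=\tau$. Scaling by $R$ and applying Theorem 1 completes the proof. ∎

## References

[1] B. Zhou, Y. Cui and M. Tao, "Stochastic throughput optimization for two-hop systems with finite relay buffers," arXiv:1408.3458, 2014.

[2] Y. Cui, V. K. N. Lau and E. Yeh, "Delay optimal buffered decode-and-forward for two-hop networks with random link connectivity," *IEEE Trans. Inf. Theory*, 2015.

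[3] N. Zlatanov and R. Schober, "Buffer-aided relaying with adaptive link selection: Fixed and mixed rate transmission," *IEEE Trans. Inf. Theory*, 2013.

[4] L. B. Le, E. Modiano and N. B. Shroff, "Optimal control of wireless networks with finite buffers," *IEEE/ACM Trans. Netw.*, 2012.

[5] M. J. Neely, "Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks," *IEEE J. Sel. Areas Commun.*, 2006.

[6] S. Supittayapornpong and M. J. Neely, "Achieving utility-delay-reliability tradeoff in stochastic network optimization with finite buffers," arXiv:1501.03457, 2015.

[7] V. J. Venkataramanan and X. Lin, "On the queue-overflow probability of wireless systems: A new approach combining large deviations with Lyapunov functions," *IEEE Trans. Inf. Theory*, 2013.

[8] S. Banerjee, Y. Kanoria and P. Qian, "Large deviations optimal scheduling of closed queueing networks," arXiv:1803.04959, 2018.

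[9] J. B. Martin, "Large tandem queueing networks with blocking," *Queueing Systems*, 2002.

[10] P. R. Jelenković, P. Momčilović and M. S. Squillante, "Buffer scalability of wireless networks," IBM Research Report RC23781, 2005.

[11] B. N. Vellambi, N. Torabkhani and F. Fekri, "Throughput and latency in finite-buffer line networks," arXiv:1012.2628, 2010.

[12] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[13] P. J. Burt and E. H. Adelson, "The Laplacian pyramid as a compact image code," *IEEE Trans. Commun.*, 1983.

[14] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[15] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013. We use two bounds. A centered variable $V$ with range $\rho$ has $\ln\mathbb Ee^{yV}\le y^2\rho^2/8$. A centered function $V$ of $n$ independent variables, each able to change it by at most $\rho$, has $\ln\mathbb Ee^{yV}\le ny^2\rho^2/8$.
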